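# The Gain of Block Coding in Non-Stochastic Information Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacities of stationary, memoryless, uncertain channels defined by Rangi and Franceschetti have multi-letter expressions, which are known to reduce to a single letter only under special conditions. We determine how far apart the single-letter and multi-letter quantities can be. Let the uncertainty function be a measure, and let the overlap parameter for one channel use be at least a fraction $\gamma$ of the measure of the largest noise set. It is shown that, for arbitrary alphabets, the largest distinguishable rate at block length $n$ is at most $2-1/n$ times the single-letter rate, plus $\log(4/\gamma)$. If the corresponding fraction at length $n$ is at least $\gamma^n$, the rate is at least $\lceil n/2\rceil/n$ times the single-letter rate, minus the same constant. Both factors are best possible for every $n$. The upper bound is extended to $k$-letter rates and to powers $s\in(0,1]$ of a measure, where the best factor for $n\ge 2k$ is $1+(n-k)/(sn)$. The channels of largest gain are built from random subcodes of Reed–Solomon codes.

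## I. Introduction

This paper asks how much can be gained by coding over long blocks when the noise has no statistical description and a small overlap between codewords is tolerated. In Shannon's probabilistic theory, the capacity of a memoryless channel is computed from a single channel use. In his zero-error theory [2], which Nair [3] expressed in terms of a non-stochastic mutual information, one use says very little. Alon and Orlitsky [4] found channels whose zero-error capacity is exponential in the number of bits conveyed by one use. Alon and Lubetzky [5] showed the same for any fixed number of uses. More recently, a lower bound on multicolor Ramsey numbers has produced channels that convey one bit in one use and have arbitrarily large zero-error capacity [6]. There are also pairs of graphs that share their Lovász number and their first $k$ rates, but separate at greater lengths [7].

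Rangi and Franceschetti [1] proposed an intermediate theory, modifying an average-overlap criterion of Lim and Franceschetti [8]. In a codebook of size $L$, the noise sets of any two codewords may overlap by at most $\delta/L$, as measured by an uncertainty function. They showed that the best rate at each block length equals the largest $\delta$-mutual information per symbol [1, Theorem 9]. They also gave sufficient conditions for the resulting capacities to have single-letter expressions [1, Theorems 12–14].

What does the single-letter expression say when these conditions fail? The zero-error examples suggest that it says nothing. We show instead that, when overlap is quantified by a measure and a fixed fraction of it is tolerated per symbol, one letter determines the capacities within a factor of two and an additive constant. Moreover, no fixed number of letters improves this factor in the upper bound.

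The factor comes from the division of $\delta$ by the size of the codebook. If at most $a$ symbols can be distinguished, then at least a fraction $1/a$ of all pairs of symbols have relative overlap of order $1/a$ or more. The average relative overlap is then at least of order $1/a^2$, and this bound multiplies across channel uses.

Section II summarizes the results and Section III describes the model. Section IV bounds the gain of block coding, and Section V constructs channels that attain the bound. Section VI treats the loss that block coding can cause. Section VII gives examples, and Section VIII concludes.

## II. Contributions

Let $R_n$ be the largest distinguishable rate at length $n$, and let the uncertainty function be the $s$th power of a measure, with $0<s\le1$. When the overlap parameter at length $k$ has tolerance $\gamma$ (Definition 3), we prove that
$$R_n\le\Big(1+\frac{n-k}{sn}\Big)R_k+\frac1s\log\frac4\gamma\qquad\text{for all } n\ge 2k.$$
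For each $k$, we construct channels that asymptotically attain this factor at all such lengths simultaneously. For $k=s=1$ the factor is $2-1/n$. Under the same tolerance condition at length $n$, we also show that the best factor in a lower bound for $R_n$ in terms of $R_1$ is $\lceil n/2\rceil/n$.

The construction rests on a zero-error result. If every input has $h$ possible outputs, the zero-error capacity exceeds the one-use rate by at most $\log h$ bits. We give channels whose one-use rate is $O(\log\log h)$ and whose zero-error capacity is at least $\log h-2$. The results in [4]–[7] concern the confusability graph, whereas here the size of the noise sets is essential. In our setting, for $s=1$, the examples of [4], [5] yield the factor $1+1/(k+1)$, which we raise to the optimal value two.

Several tools are borrowed. Lemmas 1 and 2 are a form of the cutoff-rate argument, whose relation to Lovász's bound [9] was developed by Dalai [10]. Lemma 5 adapts an algorithm of Kleitman and Winston [11]. Counting independent sets in an algebraic structure and then randomizing is a method of Alon and Rödl [12] and of Mubayi and Verstraete [13]. Diagonal codes, and the induction that fixes one symbol of a code, appear in [4], [5].

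## III. Stationary Memoryless Uncertain Channels

We recall the model of [1, Section VII]. Logarithms are in base two, and $[n]=\{1,\dots,n\}$. Let $\mathscr X$ be any input set, and let $\mathscr Y$ be an output space with a measure $\mu$ of total mass one. A channel $N$ assigns a measurable noise set $N(x)\subseteq\mathscr Y$ to each input. The noise set of a word $u\in\mathscr X^n$ is $S(u)=N(u_1)\times\dots\times N(u_n)$.

**Assumption 1** (Power of a measure). For some $0<s\le1$, the uncertainty of a measurable set $\mathscr S\subseteq\mathscr Y^n$ is
$$m(\mathscr S)=\mu^{\otimes n}(\mathscr S)^s .$$

Such a function satisfies the product rule and the union bound of [1, Assumptions 1 and 2]. The case $s=1$ includes normalized cardinality and normalized volume. Assumption 1 is in force unless stated otherwise. We write
$$\underline m=\inf_x m(N(x)),\qquad \overline m=\sup_x m(N(x)).$$
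As in [1], the overlap parameters always satisfy $0\le\delta_n<\underline m^{\,n}$. In particular, $\underline m>0$.

**Definition 1.** *Distinguishable codebook.* A finite codebook $\mathcal X\subseteq\mathscr X^n$ is $(N,\delta_n)$-distinguishable if all distinct $u,u'\in\mathcal X$ satisfy
$$m(S(u)\cap S(u'))\le\delta_n/|\mathcal X|.$$

**Definition 2.** *Rates and capacities.* Let $M_n$ be the largest size of an $(N,\delta_n)$-distinguishable codebook, which is finite by Lemma 2 below. We let
$$R_n=\frac{\log M_n}{n},\qquad C_*=\inf_n R_n,\qquad C^*=\sup_nR_n .$$

In [1] these are denoted by $R_{\delta_n}$, $C_N(\{\delta_n\})_*$ and $C_N(\{\delta_n\})^*$. The single-letter expression studied there is $R_1$.

**Definition 3.** *Tolerance.* For $0<\gamma<1$, the parameter $\delta_n$ has tolerance $\gamma$ if $\delta_n\ge(\gamma\overline m)^n$.

For example, if $\delta_n=\delta^n$ with $0<\delta<\underline m$, then every $\delta_n$ has tolerance $\delta/\overline m$.

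## IV. Largest Gain of Block Coding

### A. Average overlap

Let $\psi_x=\mathbf 1_{N(x)}/\sqrt{\mu(N(x))}$, and define the normalized overlap
$$G(x,x')=\int\psi_x\psi_{x'}\,d\mu .$$
For $J\subseteq[n]$, let $G_J(u,u')=\prod_{i\in J}G(u_i,u_i')$, with $G_\emptyset=1$. Then $G_J(u,u)=1$, and
$$G_{[n]}(u,u')^s=\frac{m(S(u)\cap S(u'))}{\sqrt{m(S(u))\,m(S(u'))}}. \tag{1}$$

A *weight* is a finitely supported function $w:\mathscr X^n\to[0,\infty)$. For a function $\Phi$ of two words, we write
$$\langle\Phi\rangle_w=\sum_{u,u'}w(u)w(u')\Phi(u,u').$$
Finally, let
$$\lambda=\inf_P\sum_{x,x'}P(x)P(x')G(x,x'),$$
where $P$ ranges over finitely supported probability distributions on $\mathscr X$. The sum equals $\int(\sum_xP(x)\psi_x)^2d\mu$, so the Cauchy–Schwarz inequality gives $\lambda\ge\underline m^{1/s}>0$.

**Lemma 1.** *If $\langle\Phi\rangle_w\ge c\langle1\rangle_w$ for all weights $w$, then $\langle\Phi G_J\rangle_w\ge c\langle G_J\rangle_w$ for all $w$ and $J$. In particular, for disjoint $J,J'\subseteq[n]$,*
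$$\langle G_{J\cup J'}\rangle_w\ge\lambda^{|J'|}\langle G_J\rangle_w. \tag{2}$$

*Proof.* For each $y\in\mathscr Y^J$, apply the hypothesis to the weight $u\mapsto w(u)\prod_{i\in J}\psi_{u_i}(y_i)$. Integrating over $y$ gives the first statement. By the definition of $\lambda$, applied to the $i$th marginal of $w$, the function $\Phi=G_{\{i\}}$ satisfies the hypothesis with $c=\lambda$. Adding the elements of $J'$ one at a time gives (2). ∎

**Lemma 2.** *Distinct words of an $(N,\delta_n)$-distinguishable codebook of size $L$ satisfy $G_{[n]}(u,u')\le L^{-1/s}$. Moreover, $M_n\le2\lambda^{-n}$.*

*Proof.* The first statement follows from (1) and $\delta_n<\underline m^{\,n}$. Let $w$ give weight $1/L$ to each codeword. By (2) and $s\le1$,
$$\lambda^n\le\langle G_{[n]}\rangle_w\le \frac1L+L^{-1/s}\le\frac2L. \qquad ∎$$

The next lemma uses the Motzkin–Straus inequality [14]. It states that, for nonnegative weights on a finite graph of independence number $\alpha$, the sum of $w(u)w(u')$ over ordered pairs of equal or adjacent vertices is at least $(\sum_uw(u))^2/\alpha$.

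**Lemma 3.** *Let $\delta_k$ have tolerance $\gamma$, and let*
$$a=M_k,\qquad\theta=\Big(\frac{\gamma^k}{a+1}\Big)^{1/s}.$$
*For $A\subseteq[n]$ with $|A|=k$, let $E_A(u,u')$ be the indicator of $G_A(u,u')>\theta$. Then $\langle E_A\rangle_w\ge\langle1\rangle_w/a$ for every weight $w$. Moreover, $\lambda^k\ge\theta/a$.*

*Proof.* Join two words in the support of $w$ when $E_A=1$. Since $\theta<1$, we have $E_A=1$ whenever two words have the same restriction to $A$.

Suppose that $a+1$ words are pairwise nonadjacent. Their restrictions to $A$ are distinct. By (1), the noise sets of any two of these restrictions overlap by at most
$$\theta^s\overline m^{\,k}\le\delta_k/(a+1).$$
They therefore form a distinguishable codebook of length $k$ and size $a+1$, which is impossible. The first statement now follows from the Motzkin–Straus inequality.

For the second statement, take $n=k$ and $w=P^{\otimes k}$. Then
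$$\Big(\sum_{x,x'}P(x)P(x')G(x,x')\Big)^k=\langle G_{[k]}\rangle_w\ge\theta\langle E_{[k]}\rangle_w\ge\theta/a .$$
Taking the infimum over $P$ completes the proof. ∎

### B. Upper bound

We can now compare the rates at two block lengths. No tolerance is required at length $n$, so the result also applies when $\delta_n=0$.

**Theorem 1.** *Under Assumption 1, let $\delta_k$ have tolerance $\gamma$. For every $n\ge1$,*
$$R_n\le\Big(1+\frac1s\Big)R_k+\frac1s\log\frac4\gamma. \tag{3}$$
*For every $n\ge2k$,*
$$R_n\le\Big(1+\frac{n-k}{sn}\Big)R_k+\frac1s\log\frac4\gamma. \tag{4}$$

*Proof.* Let $a$ and $\theta$ be as in Lemma 3, and put $K=(a/\theta)^{1/k}$ and $c=\log(2/\gamma)$. Then $K\ge1$ and $\lambda\ge1/K$. Since $a+1\le2a$ and $\log a=kR_k$, we have
$$\log\theta^{-s}\le k(R_k+c),\qquad \log K\le R_k+\frac{R_k+c}{s}. \tag{5}$$
Lemma 2 gives $R_n\le 1/n+\log K$, and (3) follows.

Now let $n\ge2k$. Consider a distinguishable codebook of size $L=M_n$, and give each codeword weight $1/L$. Partition $[n]$ into sets $A,B,J$ with $|A|=|B|=k$. Exchanging $A$ and $B$ if necessary, we may assume that $\langle G_A\rangle\le\langle G_B\rangle$. We estimate $\langle E_AG_{B\cup J}\rangle$ in two ways.

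First,
$$\langle E_AG_{B\cup J}\rangle\overset{(a)}{\ge}\frac{\langle G_{B\cup J}\rangle}{a}\overset{(b)}{\ge}\frac{\langle G_B\rangle}{aK^{n-2k}}, \tag{6}$$
where $(a)$ uses Lemmas 1 and 3, and $(b)$ uses (2).

Second, for distinct codewords with $G_A>\theta$, Lemma 2 gives
$$G_{B\cup J}=\frac{G_{[n]}}{G_A}\le\frac{1}{\theta L^{1/s}}\le\frac{G_A}{\theta^2L^{1/s}}.$$
Pairs of equal codewords contribute $1/L$ in total. Hence
$$\langle E_AG_{B\cup J}\rangle\le\frac1L+\frac{\langle G_A\rangle}{\theta^2L^{1/s}}. \tag{7}$$

We combine (6) and (7), and divide by $\langle G_B\rangle$. This quantity is at least $\langle G_A\rangle$, and it is at least $K^{-k}$ by (2). Therefore
$$\frac1{aK^{n-2k}}\le\frac{K^k}{L}+\frac1{\theta^2L^{1/s}}.$$
One of the terms on the right is at least half of the left side. Using $a/\theta=K^k$, we obtain
$$L\le2aK^{n-k}\qquad\text{or}\qquad L^{1/s}\le2K^{n-k}/\theta .$$
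Since $a\le\theta^{-s}$, $s\le1$ and $K\ge1$, both alternatives imply $L\le2\theta^{-s}K^{n-k}$. By (5),
$$nR_n\le1+k(R_k+c)+(n-k)\Big(R_k+\frac{R_k+c}{s}\Big)\le\Big(n+\frac{n-k}{s}\Big)R_k+\frac{n(1+c)}{s}.$$
This proves (4). ∎

## V. Extremal Channels

We first construct a channel with small noise sets and a large zero-error coding gain. We then place it in parallel with a noiseless channel. This makes the codebooks so large that the allowance $\delta_n/|\mathcal X|$ falls below the uncertainty of a single output word.

### A. A polynomial channel

Let $Q\ge7$ be a prime, and let $k$ be an integer with $1\le k<\log Q$. Put
$$D=\lceil\log Q\rceil,\qquad h=\lfloor Q/D\rfloor\ge Q/(2D).$$
Choose disjoint sets $T_1,\dots,T_D\subseteq\mathbb F_Q$ of size $h$. Let $\Gamma$ be the set of polynomials over $\mathbb F_Q$ of degree less than $D$. For a subset $\mathcal C\subseteq\Gamma$, to be chosen later, define the channel $N_0$ with inputs $[D]\times\mathcal C$ and outputs $\mathbb F_Q^2$ by
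$$N_0(i,f)=\{(t,f(t)):t\in T_i\}.$$
Thus the transmitter selects a polynomial and a group of evaluation points, and the noise selects the point.

A *pattern* is a sequence $\pi=(i_1,\dots,i_j)\in[D]^j$ with $1\le j\le k$. Two tuples $u,u'\in\Gamma^j$ are *$\pi$-confusable* if, for every $r\in[j]$, the polynomials $u_r$ and $u'_r$ agree at some point of $T_{i_r}$. Every tuple is $\pi$-confusable with itself. A subset of $\Gamma^j$ is *$\pi$-free* if no two distinct elements are $\pi$-confusable. A polynomial *occurs* in a tuple if it is one of its entries. We let
$$\Delta=(2D^2)^k,\qquad\beta=\frac1{2\Delta},\qquad\tau=\frac1{2DQ^k},\qquad\ell=3D^3\Delta .$$

**Lemma 4.** *Let $\pi$ be a pattern of length $j$, and let $U\subseteq\Gamma^j$ be nonempty. Then some polynomial occurs in at least $\tau|U|$ elements of $U$, or some $u\in U$ is $\pi$-confusable with at least $\beta|U|$ elements of $U$.*

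*Proof.* See Appendix A. ∎

**Lemma 5.** *For every pattern $\pi$ there is a family $\mathscr H_\pi$ of at most $2^{D^3\ell}$ subsets of $\Gamma$, each of size at most $2\ell Q^k$, with the following property. For every $\pi$-free set $I$, there is an $H\in\mathscr H_\pi$ such that every tuple in $I$ has an entry in $H$.*

*Proof.* See Appendix B. ∎

Let $Z_n$ be the largest size of a zero-error code of length $n$ for $N_0$, namely a set of words with pairwise disjoint noise sets. We write $t^+=\max\{t,0\}$.

**Theorem 2.** *For every prime $Q\ge7$ and integer $1\le k<\log Q$, the set $\mathcal C$ can be chosen so that, for all $n\ge1$,*
$$-(k+1)\le\frac{\log Z_n}{n}-\frac{(n-k)^+}{n}\log Q\le\log(6D^8\Delta). \tag{8}$$
*The right side is $O(k\log\log Q)$, with an absolute implied constant.*

*Proof.* The proof has three steps: the choice of $\mathcal C$, the upper bound, and the lower bound.

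First, include each polynomial in $\mathcal C$ independently with probability $Q^{-k}$, and put $b=2D^3\ell=6D^6\Delta$. Every $H\in\mathscr H_\pi$ satisfies
$$\mathbb E\,2^{|H\cap\mathcal C|}=(1+Q^{-k})^{|H|}\le e^{2\ell}\le2^{3\ell}.$$
There are at most $D^{k+1}\le2^{D^2}$ patterns. By Markov's inequality and the union bound, the probability that $|H\cap\mathcal C|>b$ for some $\pi$ and some $H\in\mathscr H_\pi$ is at most
$$2^{D^2+D^3\ell+3\ell-b}=2^{D^2-(D^3-3)\ell}\le1/4 .$$
The size of $\mathcal C$ has mean $Q^{D-k}\ge7$, and its variance is at most its mean. By Chebyshev's inequality, it is less than half its mean with probability at most $4/7$. Since $1/4+4/7<1$, we can fix $\mathcal C$ such that
$$|\mathcal C|\ge Q^{D-k}/2,\qquad |H\cap\mathcal C|\le b\quad\text{for all }\pi\text{ and }H\in\mathscr H_\pi. \tag{9}$$

Second, we prove the upper bound. For $1\le j\le k$, let $z_j$ be the largest size of a $\pi$-free set $I\subseteq\mathcal C^j$, over all patterns $\pi$ of length $j$. Let $z_0=1$.

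Given such an $I$, Lemma 5 and (9) provide at most $b$ polynomials such that one of them occurs in each tuple of $I$. Fix one of these polynomials $f$ and a position $r$. The tuples $u\in I$ with $u_r=f$ become, after position $r$ is deleted, a free set for the shortened pattern. There are at most $z_{j-1}$ of them, and so $z_j\le jb\,z_{j-1}$. Splitting a zero-error code according to the patterns of its words, we obtain
$$Z_j\le D^jz_j\le(D^2b)^j=(6D^8\Delta)^j,\qquad j\le k. \tag{10}$$

Now fix a point $t_i\in T_i$ for each $i$, and assign to the input $(i,f)$ the output $(t_i,f(t_i))\in N_0(i,f)$. At most $DQ$ outputs are assigned. For $n>k$, group the words of a zero-error code by the outputs assigned to their last $n-k$ symbols. Within a group, the prefixes of length $k$ have pairwise disjoint noise sets. Hence
$$Z_n\le Z_k(DQ)^{n-k}.$$
Together with (10), this gives the upper bound in (8).

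Finally, we prove the lower bound. Let $1\le n\le D$. By (9) and the pigeonhole principle, there is a set $\mathcal C'\subseteq\mathcal C$ of size at least $Q^{n-k}/2$ whose members agree at each of $t_{n+1},\dots,t_D$. Consider the words
$$((1,f),(2,f),\dots,(n,f)),\qquad f\in\mathcal C'.$$
If two of them have intersecting noise sets, their polynomials agree at a point of each of $T_1,\dots,T_D$. These points are distinct and the degrees are less than $D$, so the polynomials are equal. Therefore $Z_n\ge Q^{n-k}/2$ for $n\le D$.

An arbitrary length $n$ can be divided into $p=\lceil n/D\rceil$ blocks of length at most $D$. A Cartesian product of zero-error codes is a zero-error code, so
$$\log Z_n\ge(n-pk)\log Q-p\ge(n-k)\log Q-(k+1)n .$$
Here we used $(p-1)\log Q\le n$ and $p\le n$. Since also $Z_n\ge1$, the lower bound in (8) follows. ∎

### B. Tightness of the upper bound

**Lemma 6.** *Let $N_0$ be any finite channel whose noise sets all have size $h$, and let $Z_n$ be its largest zero-error code size at length $n$. For an integer $W\ge h^s$, define*
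$$N(\omega,x)=\{\omega\}\times N_0(x),\qquad\omega\in[W],$$
*and let $\mu$ be uniform on the output alphabet $\mathscr Y$ of $N$. Then $M_n=W^nZ_n$ for every $n$ and every $0\le\delta_n<\underline m^{\,n}$.*

*Proof.* The largest zero-error code for $N$ has size $W^nZ_n$, and every zero-error code is distinguishable. Suppose that a distinguishable codebook of size $L$ has two intersecting noise sets. Their overlap is at least $|\mathscr Y|^{-ns}$, so
$$L\le\delta_n|\mathscr Y|^{ns}<h^{ns}\le W^n. \tag{11}$$
Such a codebook is smaller than the largest zero-error code. ∎

**Theorem 3.** *Let $0<s\le1$, let $Q\ge7$ be a prime, and let $1\le k<\log Q$ be an integer. There is a finite channel, with noise sets of equal size and uniform $\mu$ on at most $Q^3$ outputs, such that for every $n\ge1$ and every $0\le\delta_n<\underline m^{\,n}$,*
$$R_n=\Big(s+\frac{(n-k)^+}{n}\Big)\log Q+O(k\log\log Q). \tag{12}$$
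*The implied constant is absolute.*

*Proof.* Apply Lemma 6 to the channel of Theorem 2, with $W=\lceil Q^s\rceil\le Q$. Then $R_n=\log W+n^{-1}\log Z_n$, and $0\le\log W-s\log Q\le1$. The result follows from (8). ∎

These channels have $\underline m=\overline m$, so any tolerance $\gamma<1$ is allowed. Fixing $k,s,\gamma$ and letting $Q\to\infty$, we have $R_k\to\infty$ and
$$\frac{R_n}{R_k}\to1+\frac{n-k}{sn}\quad(n\ge k),\qquad\qquad\frac{C^*}{\max_{j\le k}R_j}\to1+\frac1s .$$
Thus the factor in (4) cannot be reduced, whatever additive constant is used. The factor in (3) is likewise the best one that holds for all $n$. The second limit persists if $k=o(\log Q/\log\log Q)$. For $s=1$, all block lengths up to such a $k$ achieve asymptotically only half of $C^*$.

## VI. Largest Loss of Block Coding

A product of distinguishable codebooks need not be distinguishable, because the allowed overlap shrinks with the number of codewords. For this reason $R_n$ can be smaller than $R_1$. The following theorem, based on the Gilbert and Singleton bounds, determines the worst case.

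**Theorem 4.** *Under Assumption 1, if $\delta_n$ has tolerance $\gamma$, then*
$$R_n\ge\frac{\lceil n/2\rceil}{n}R_1-\log\frac4\gamma. \tag{13}$$
*Conversely, for every $s$, $\gamma$ and integer $q\ge2$, there is a finite channel with noise sets of equal size such that, whenever $\delta_1$ has tolerance $\gamma$, we have $R_1=\log q$ and*
$$R_n\le\frac{\lceil n/2\rceil}{n}R_1+\log\frac2\gamma\qquad\text{for all }n. \tag{14}$$

*Proof.* First, we prove (13). Use a distinguishable codebook of length one and size $q=M_1$ as an alphabet, and let $d=\lceil n/2\rceil$. A Hamming ball of radius $d-1$ contains at most $2^nq^{d-1}$ words. Greedy selection therefore gives a code of minimum distance at least $d$ and size at least
$$q^{n-d+1}2^{-n}\ge q^d2^{-n}.$$
A position in which two words differ contributes a factor of at most $\delta_1/q\le\overline m/q$ to their overlap. Hence any two codewords overlap by at most $\overline m^{\,n}q^{-d}$.

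Let $t=q^d(\gamma/2)^n$. If $t<1$, the right side of (13) is negative and there is nothing to prove. Otherwise, keep $\lfloor t\rfloor\ge t/2$ codewords. They are distinguishable because $\overline m^{\,n}q^{-d}\le\delta_n/t$, and (13) follows.

Second, we construct the channel. Let $h=\lceil(q/\gamma)^{1/s}\rceil$, so that $q/\gamma\le h^s\le2q/\gamma$. Take $q$ noise sets of size $h$ that share one common output and are otherwise disjoint, with $\mu$ uniform. Two symbols overlap by $\overline m h^{-s}\le\delta_1/q$, so $R_1=\log q$.

Consider a distinguishable codebook of length $n$, size $L\ge2$, and minimum distance $d'$. Its closest pair overlaps by $\overline m^{\,n}h^{-sd'}$, which gives $L\le h^{sd'}$. Deleting $d'-1$ positions keeps its words distinct, which gives $L\le q^{n-d'+1}$. Since $\min\{d',n-d'+1\}\le\lceil n/2\rceil$, we have $L\le(2q/\gamma)^{\lceil n/2\rceil}$. This proves (14). ∎

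We can now bound both capacities by the single-letter expression.

**Corollary 4.1.** *Under Assumption 1, if every $\delta_n$ has tolerance $\gamma$, then*
$$\frac12R_1-\log\frac4\gamma\;\le\;C_*\;\le\;R_1\;\le\;C^*\;\le\;\Big(1+\frac1s\Big)C_*+\frac1s\log\frac4\gamma .$$
*For every $s$ and $\gamma$, the factors $1/2$ and $1+1/s$ are best possible.*

*Proof.* The first inequality follows from (13), and the middle two follow from Definition 2. For the last, take the supremum over $n$ and the infimum over $k$ in (3). The factors are attained asymptotically by the channels of Theorem 4 and by those of Theorem 3 with $k=1$, respectively. ∎

## VII. Examples

**Example 1.** Let $\mathscr X$ be a bounded subset of $\mathbb R^d$ with any norm, and let $N(x)$ be the ball of radius $\epsilon$ about $x$. Let $m$ be normalized volume on a cube containing all these balls. Take $\delta_1=\overline m/2$ and $\delta_n=0$ for $n\ge2$. For $n\ge2$, the quantity $nR_n$ is Kolmogorov's $\epsilon$-capacity of $\mathscr X^n$ in the norm $\max_i\|x_i\|$. Theorem 1 bounds it by
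$$(2n-1)R_1+3n .$$
Thus a packing with overlap in one copy of the space controls packings without overlap in all its powers, with constants that depend on neither the dimension nor the norm.

**Example 2.** The dependence on $\gamma$ in (3) is necessary. Take the channel $N_0$ of Theorem 2 with uniform $\mu$, and let $\gamma=h^{-s}$ and $\delta_k=(\gamma\overline m)^k=|\mathscr Y|^{-ks}$. By the first inequality in (11), every distinguishable codebook of length $k$ is a zero-error code. For fixed $k$, Theorem 2 then gives
$$R_k=O(\log\log Q),\qquad C^*\ge\log Q-k-1\ge\frac1s\log\frac1\gamma-k-1 .$$
Hence the coefficient $1/s$ of $\log(1/\gamma)$ cannot be reduced.

**Example 3.** Assumption 1 cannot be replaced by the product rule and the union bound alone. The function that equals one on every nonempty set satisfies both, and it makes every distinguishable codebook a zero-error code. For this function, Theorem 2 shows that no bound of the form (3) holds with a finite factor.

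### A. Discussion

Theorem 2 is nearly extremal as a zero-error statement. Suppose that all noise sets have size $h$. The union of a largest family of disjoint noise sets has $hZ_1$ elements and meets every noise set. It follows that $Z_n\le(hZ_1)^n$. For $k=1$, Theorem 2 attains this rate as $n\to\infty$, up to $O(\log\log h)$ bits.

For comparison, Alon and Lubetzky [5, Theorem 1] construct, for fixed $k$, confusability graphs on $v$ vertices with $Z_j^{1/j}=O(\log v)$ for $j\le k$ and $Z_{k+1}\ge v$. Such a graph is realized by a channel with $h=v$, using one output for each edge and padding with private outputs. Lemma 6 with $s=1$ then gives the factor $1+1/(k+1)$. This agrees with (12) at the single length $n=k+1$. In the polynomial channel, every further symbol adds about $\log Q$ bits, which brings the factor up to two.

## VIII. Conclusion

When uncertainty is a power $s\in(0,1]$ of a measure and the tolerance is fixed, the single-letter $\delta$-mutual information determines the capacities $C_*$ and $C^*$ within constant factors and an additive constant. We have found the best factors, both for these capacities and for the comparison of each $R_n$ with $R_1$.

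Three questions are not settled here. For $k<n<2k$, our results only place the best factor in the upper bound between $1+(n-k)/(sn)$ and $1+1/s$. For integer powers $s>1$, such as the cube used in the examples of [1], Theorem 1 holds with $s$ replaced by one, by applying it to the channel whose noise sets are the Cartesian powers $N(x)^s$; we do not know whether it is then tight. Finally, our extremal channels meet the upper bound only up to a term logarithmic in the rate, and the true order of this term is unknown.

## Appendix

### A. Proof of Lemma 4

Let $\pi=(i_1,\dots,i_j)$. For $u,u'\in\Gamma^j$, define
$$\kappa(u,u')=\prod_{r=1}^j\big|\{t\in T_{i_r}:u_r(t)=u'_r(t)\}\big| .$$
This number is positive exactly when $u$ and $u'$ are $\pi$-confusable.

For each of the $h^j$ points of $T_{i_1}\times\dots\times T_{i_j}$, evaluation maps $U$ to a set of size $Q^j$. By the Cauchy–Schwarz inequality, at least $|U|^2/Q^j$ ordered pairs have the same image. Summing over the points gives
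$$\sum_{u,u'\in U}\kappa(u,u')\ge(h/Q)^j|U|^2. \tag{15}$$

Suppose that both alternatives of the lemma fail. We split the pairs into two classes.

First, fewer than $j\tau|U|^2$ ordered pairs satisfy $u_r=u'_r$ for some $r$, and each has $\kappa\le h^j$. Since $j\tau\le1/(2Q^j)$, they contribute less than half of the right side of (15).

Second, every other pair has $\kappa\le D^j$, because distinct polynomials in $\Gamma$ agree at fewer than $D$ points. Fewer than $\beta|U|^2$ ordered pairs are confusable, and
$$\beta D^j\le\tfrac12(2D)^{-j}\le\tfrac12(h/Q)^j .$$
These pairs also contribute less than half of the right side of (15). This is a contradiction. ∎

### B. Proof of Lemma 5

Let $\pi$ have length $j$, and fix orderings of $\Gamma$ and $\Gamma^j$. Since $j\le D-1$ and $Q\le2^D$, we have $|\Gamma^j|+1\le2^{D^3}$.

Given a $\pi$-free set $I$, start from $U=\Gamma^j$ and $H=F=\emptyset$. While $U$ is nonempty, perform one of the following steps.

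1. If some polynomial occurs in at least $\tau|U|$ elements of $U$, add the first such polynomial to $H$. Delete from $U$ every tuple in which it occurs.
2. Otherwise, let $u$ be the first element of $U$ that is $\pi$-confusable with at least $\beta|U|$ elements of $U$. It exists by Lemma 4.
   - (a) If $u\in I$, add $u$ to $F$ and its first entry to $H$. Delete from $U$ every tuple that is $\pi$-confusable with $u$, including $u$.
   - (b) If $u\notin I$, delete only $u$.

Each step deletes a tuple, so the procedure terminates. An element of $I$ can be deleted only in step 1 or step 2(a). In step 2(a) it must be $u$ itself, because $I$ is $\pi$-free. In both cases it has an entry in $H$.

Next, we bound the size of $H$. If step 1 is performed $p\ge1$ times, then just before its last occurrence we have
$$1\le|U|\le e^{D^3}(1-\tau)^{p-1}.$$
Hence $p\le D^3/\tau+1=2D^4Q^k+1$. In the same way, step 2(a) is performed at most $D^3/\beta+1\le\ell$ times. Since $\ell\ge6D^5$, it follows that
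$$|F|\le\ell,\qquad|H|\le2D^4Q^k+1+\ell\le2\ell Q^k .$$

Finally, we count the possible sets $H$. The procedure consults $I$ only in step 2, and a tuple examined there belongs to $I$ if and only if it belongs to the final set $F$. By induction on the steps, two free sets that produce the same $F$ have identical runs, and so produce the same $H$. The number of possible sets $F$ is at most
$$(|\Gamma^j|+1)^\ell\le2^{D^3\ell}.$$
The family $\mathscr H_\pi$ of all resulting sets $H$ has the required properties. ∎
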